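# The Price of Lost Node Correspondence in the Multi-View Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-view stochastic block model (MVSBM), $D$ dependent graphs share two equal communities. Zhang et al. placed its exact recovery threshold at $nI(p,q)/\log n=2$, where $I$ is a Rényi divergence and the nodes are identified across views. We determine how far this result extends when each view is shuffled independently. We take $D$ fixed, the joint laws $p,q$ known and $nI=O(\log n)$, and treat two regimes. The sparse regime is the one forced by the assumptions of Zhang et al. There the sharp threshold is a minimum over cuts of the set of views. In the dense regime, every connection vector has probability $\gg(\log n)/n$. There, apart from ties in an explicit alignment criterion, the threshold is set by the most informative alignable set of views. Consequently, the smallest constant that can replace $2$ and still guarantee exact recovery in at least one view is $2D$ in the sparse regime and $6D-4$ in the dense regime.

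## I. Introduction

Several networks on one population can reveal communities that none of them reveals alone. The MVSBM of Zhang, Ma, Zhang, Wang and Li [1] captures this by drawing the $D$ edge indicators of a node pair from a joint law $p$ within communities and from a joint law $q$ between them. Since $p$ and $q$ are arbitrary, the community signal may lie in the individual graphs or in their dependence. The threshold of [1] treats the two alike.

This relies on knowing which nodes of different views are the same individual, and that knowledge is often missing. Without it, dependence must serve two purposes: it carries part of the signal, and it is the only means of matching the views so that this part can be read. We ask how much larger $I(p,q)$ must then be.

### A. Main contributions

All results concern fixed $D$, two equal communities, known $p,q$ with $nI=O(\log n)$, and the two regimes of Section III-A. They place no limit on computation.

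- In the sparse regime we find the exact recovery threshold for general joint laws (Theorems 1 and 2). It contains the thresholds of [7], [8] for subsampled graphs.
- In the dense regime we find the threshold for dependence of any order and strength. Here the converse excludes ties in the alignment criterion. In both regimes, the converse shows that the success probability tends to zero.
- To guarantee recovery in at least one view, the constant $2$ of [1] must be raised to exactly $2D$ in the sparse regime and exactly $6D-4$ in the dense regime (Corollary 3). Thus independent views are a worst case under the assumptions of [1], while dense dependent views can be almost three times worse.

### B. Related works

With aligned views, the Rényi threshold extends the single-graph threshold [2]. It also appears in work on weighted and labeled models [3], [4] and on general interaction distributions [5].

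The closest work on unaligned graphs concerns views subsampled from one parent graph. Rácz and Sridhar [6] initiated this study. Gaudio, Rácz and Sridhar [7] found the threshold for two views, and Rácz and Zhang [8] for any fixed number. In that model only two kinds of cut matter, and the signal cannot lie solely in the dependence. Our sparse converse adapts the swapping idea of [7]. Our sparse achievability proof uses a typicality decoder, with ingredients related to $k$-core matching [9] and the Łuczak expansion in [7], [8].

For matching without communities, sharp dense thresholds are known for two graphs [10] and for several equicorrelated Gaussian graphs [11]. Our dense converse uses a truncated second moment, as in [12]. Our alignment criterion is a form of shared information [13], and Lemma 6 is a version of a fact from info-clustering [14]. Wang and Hu [15] showed that shared information governs the matching of independent feature vectors. In our problem a permutation moves both ends of an edge and the dependence varies with hidden labels. Moreover, failure to match is not enough for our converse, which must show that unmatched views cannot repair a vanishing fraction of label errors.

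## II. Preliminaries and problem setup

### A. Notations

Logarithms are natural, $\tau=\sqrt{(\log n)/n}$, and "whp" means with probability tending to one. Implicit constants do not depend on $n$. The marginal of $p$ on $B\subseteq[D]$ is $p_B$. We write
$$h(p,q)^2=\sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2,\qquad I(p,q)=-2\log\sum_z\sqrt{p(z)q(z)}.$$
Thus $I=-2\log(1-h^2/2)$. The metric $h$ does not increase under marginalization, is subadditive over products, and satisfies $h^2\le D_{\rm KL}$.

A set *crosses* a partition if it meets at least two parts. It crosses a set $T$ if it meets both $T$ and its complement.

### B. The unaligned MVSBM

**Definition 1.** Let $n$ be even and let $X$ be a uniform balanced vector in $\{\pm1\}^n$. Given $X$, the connection vectors $A_{ij}\in\{0,1\}^D$ of the unordered pairs are independent, with law $p$ if $X(i)=X(j)$ and law $q$ otherwise. For independent uniform permutations $\Pi_1,\dots,\Pi_D$, the learner observes the graphs $Y=(Y^1,\dots,Y^D)$ given by $Y^d_{\Pi_d(i)\Pi_d(j)}=A^d_{ij}$.

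We will use an equivalent description. An *alignment* $\sigma$ divides the nodes of all views into $n$ *tuples*, each with one node per view. A *configuration* $\xi=(\sigma,x)$ adds a balanced labeling of the tuples. The true configuration is uniform, and $\mathbb P_\xi$ denotes the law of $Y$ given $\xi$. Given $Y$, every configuration assigns a connection vector $A_{ij}$ to each pair of its tuples.

### C. Objectives

**Definition 2.** Let $X^d=X\circ\Pi_d^{-1}$. View $d$ is *recoverable* if some estimator using all of $Y$ outputs $X^d$ or $-X^d$ whp. It is *unrecoverable* if every estimator does so with probability $o(1)$.

### D. Special cases

*1) Subsampled views.* A parent graph has edge probabilities $a\tau^2$ within and $b\tau^2$ between communities, where $a,b>0$. Each view keeps each parent edge independently with probability $\zeta\in(0,1)$.

*2) Independent views.* Here $p=\mathrm{Ber}(a\tau^2)^{\otimes D}$ and $q=\mathrm{Ber}(b\tau^2)^{\otimes D}$.

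*3) Parity views.* Let $D\ge2$, $\theta=1/\log n$, $r=\mathrm{Ber}(\theta)^{\otimes D}$ and $\chi_d(z)=(z_d-\theta)/\sqrt{\theta(1-\theta)}$. For constants $\alpha,\beta\ge0$, put
$$p=r(1+f),\qquad q=r(1-f),\qquad f=\tau\Big(\alpha\sum_d\chi_d+\beta\prod_d\chi_d\Big).$$
When $\alpha=0$, any $D-1$ views are independent Erdős–Rényi graphs.

## III. Main results and Corollaries

### A. Assumptions

Throughout, $D$ is fixed, $p$ and $q$ are known, and $I(p,q)=O(\tau^2)$. We assume one of two regimes.

**(R1) Sparse regime.** Identify a connection vector with its support $S\subseteq[D]$. For every $S\neq\emptyset$,
$$p(S)=(a_S+o(1))\tau^2,\qquad q(S)=(b_S+o(1))\tau^2,$$
where the constants $a_S,b_S$ are both positive or both zero.

This is the critical regime of [1]. Let $\bar p$ be the largest probability of a nonzero vector under $p$ or $q$. Assumption (A1) of [1] bounds $p/q$ above and below, and (A2) requires $\sum_{S\ne\emptyset}(p(S)-q(S))^2\ge\varepsilon\bar p^2$. The latter gives $h(p,q)^2\ge\varepsilon\bar p/4$. Hence these assumptions and $I=O(\tau^2)$ imply (R1) along subsequences.

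Under (R1), define
$$F(T)=\frac12\sum_{\emptyset\ne S\subseteq T}\big(\sqrt{a_S}-\sqrt{b_S}\big)^2+\frac12\sum_{S\text{ crosses }T}(a_S+b_S),\qquad \lambda_d=\min_{T\ni d}F(T).\tag{1}$$

**(R2) Dense regime.** We have $\min_zp(z)/\tau^2\to\infty$. Moreover, the following limits exist for every set $B$ of views and every partition $\mathcal Q$ of $B$:
$$J(B)=\lim\frac{I(p_B,q_B)}{2\tau^2},$$
$$K(\mathcal Q)=\lim\frac{D_{\rm KL}(p_B\Vert\bigotimes_{C\in\mathcal Q}p_C)+D_{\rm KL}(q_B\Vert\bigotimes_{C\in\mathcal Q}q_C)}{4\tau^2}\in[0,\infty].$$

Call $B$ *alignable* if $K(\mathcal Q)>|\mathcal Q|-1$ for every partition of $B$ with at least two parts. In particular, singletons are alignable. A *tie* is a partition $\mathcal Q$ of some set of views with $K(\mathcal Q)=|\mathcal Q|-1\ge1$. Under (R2), define
$$\lambda_d=\max\{J(B):\ d\in B,\ B\text{ alignable}\}.\tag{2}$$

### B. Main Results

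**Theorem 1.** *Assume (R1) or (R2). If $\lambda_d>1$, then view $d$ is recoverable.*

**Theorem 2.** *Assume (R1), or (R2) without ties. If $\lambda_d<1$, then view $d$ is unrecoverable.*

The two formulas describe different obstructions. In (1), $n^{-F(T)}$ is roughly the probability that a node's copies in $T$ are detached from its other copies and are also ambiguous about its community. In (2), whole views are detached. Joining the parts of $\mathcal Q$ requires about $(|\mathcal Q|-1)n\log n$ nats, and their dependence supplies about $K(\mathcal Q)\,n\log n$.

### C. Corollaries derived from Theorems 1 and 2

**Corollary 1** (Subsampled views; known from [7], [8]). *In Special Case 1,*
$$\lambda_d=\min\Big\{\tfrac12\big(1-(1-\zeta)^D\big)(\sqrt a-\sqrt b)^2,\ \ \tfrac12\zeta(a+b)-\zeta(1-\zeta)^{D-1}\sqrt{ab}\Big\}.$$

**Corollary 2** (Parity views). *In Special Case 3, $nI/\log n\to D\alpha^2+\beta^2$. Every view is recoverable if $\alpha^2>2$ or $\beta^2>4(D-1)$. Every view is unrecoverable if $\alpha^2<2$, $\beta^2<4(D-1)$ and $\beta^2/4$ is not a positive integer.*

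No condition on $I$ alone can guarantee recovery of a prescribed view, because that view may be independent noise. The natural extension of [1] therefore asks for at least one recoverable view.

**Corollary 3** (The price of lost correspondence). *Let $D\ge2$. Put $c_D=2D$ under (R1) and $c_D=6D-4$ under (R2).*

1. *If $\lim nI(p,q)/\log n>c_D$, then some view is recoverable. Ties are allowed.*
2. *For every $c<c_D$, the regime contains a model with $\lim nI(p,q)/\log n>c$ in which every view is unrecoverable.*

The sparse examples satisfy all assumptions of [1]. The dense examples satisfy all except (A2).

## IV. Proof of Theorem 1

We take $d=1$.

### A. The sparse regime

Call $S$ *active* if $a_S>0$, and link two views if an active set contains both. Discard the views outside the connected component of view 1. This preserves $a_S$, $b_S$ and $F(T)$ for the remaining sets, so we may assume that all views are connected. Since $F([D])>1$, some $S_0$ has $a_{S_0}\ne b_{S_0}$.

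Let $\gamma(S)=\log(a_S/b_S)$ for active $S$, and $\gamma(S)=0$ otherwise. Fix a small constant $\epsilon>0$ and a large integer $C$. In a configuration, tuples $i,j$ are *neighbors* if $A_{ij}\ne\emptyset$. Define
$$c_T(i)=\#\{j:A_{ij}\text{ crosses }T\},\qquad\Lambda_T(i)=\sum_{j\ne i}x_j\,\gamma(A_{ij}\cap T).$$
A tuple $i$ is *weak* if $\#\{j:A_{ij}=S\}\le\epsilon\log n$ for some active $S$. The configuration is *typical* for $Y$ if the following hold.

- **(P1)** For all $i$ and $T\ni1$, if $c_T(i)\le\epsilon\log n$ then $x_i\Lambda_T(i)>\epsilon\log n$.
- **(P2)** At most $n/\log n$ tuples are weak, and every tuple has fewer than $C$ weak neighbors.
- **(P3)** Any two tuples have at most two common neighbors.
- **(P4)** Any $u\le n/\log^{1/3}n$ tuples span at most $u\log^{3/4}n$ neighboring pairs.
- **(P5)** Between any two disjoint sets of tuples, the number of pairs with vector $S_0$ is within $Cn\sqrt{\log n}$ of its expectation under this configuration.
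- **(P6)** For any views $t\ne t'$ and any bijection between their nodes, at most $6n$ edges of $Y^t$ are mapped to an edge of $Y^{t'}$ that is not their counterpart under the configuration.

The estimator outputs the view-1 labels of any typical configuration. Two lemmas show that it succeeds.

**Lemma 1.** *The true configuration is typical whp.*

*Proof.* Each pair is neighboring with probability at most $C_0\tau^2$, for a constant $C_0$.

(P1) Independence over $j$ and the bound $1+y\le e^y$ give, for fixed $\kappa>0$,
$$\mathbb E\exp\big(-\kappa c_T(i)-x_i\Lambda_T(i)/2\big)\le n^{-F(T)+O(e^{-\kappa})+o(1)}.$$
By Markov's inequality, a given $(i,T)$ violates (P1) with probability at most $n^{(\kappa+1/2)\epsilon}$ times this bound. Since $F(T)>1$, taking $\kappa$ large and then $\epsilon$ small makes this $o(1/n)$.

(P2) For small $\epsilon$, a Chernoff bound shows that a tuple is weak with probability at most $n^{-c}$, for some $c>0$. This remains true if $C$ of its pairs are ignored. Given a tuple and $C$ proposed weak neighbors, ignore the pairs among these $C+1$ tuples when testing weakness. The events become independent, and the union bound is $n(C_0n^{-c}\log n)^C=o(1)$. Markov's inequality bounds the number of weak tuples.

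(P3) The union bound is $O(n^5\tau^{12})=o(1)$.

(P4) Put $y=u\log^{3/4}n$. A given set fails with probability at most $(eC_0u^2\tau^2/y)^y\le(u/n)^{y/5}$. Multiplying by $(en/u)^u$ and summing over $u$ gives $o(1)$.

(P5) Each count has variance $O(n\log n)$. Apply Bernstein's inequality and a union bound over the $3^n$ choices of sets.

(P6) Identify the nodes of the two views through the true alignment. A bijection then induces a permutation $\varphi$ of the pairs. Each couple $(e,\varphi e)$ with $e\ne\varphi e$ overlaps at most two others. A violation therefore yields $2n$ disjoint couples, all of whose $4n$ pairs are neighboring. The union bound is $n!\binom{n^2}{2n}(C_0\tau^2)^{4n}=n^{-n+o(n)}$. ∎

**Lemma 2.** *For large $n$, any two configurations $\xi,\xi'$ that are typical for the same $Y$ give the same partition of view 1.*

*Proof.* Index the tuples of both configurations by their view-1 nodes.

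*Step 1: the alignments nearly agree.* Let $t,t'$ belong to one active set. Let $\varphi,\varphi'$ be the bijections from view $t$ to view $t'$ given by $\xi,\xi'$. Suppose that $\varphi(v)\ne\varphi'(v)$ and that the $\xi'$-tuple of $v$ is not weak. Then $\varphi'$ maps more than $\epsilon\log n$ edges at $v$ to edges, and at most one of these has the same image under $\varphi$. By (P6) for $\xi$ and (P2) for $\xi'$, the two bijections differ at $O(n/\log n)$ nodes. Since the views are connected, all but $O(n/\log n)$ tuples are common to $\xi$ and $\xi'$.

*Step 2: the labels nearly agree.* Divide the common tuples into four classes according to $(x_i,x'_i)$. After possibly negating $x'$, some class with $x_i=x_i'$ has size at least $n/5$. Let $U$ be a class with $x_i\ne x_i'$. The pairs between these two classes lie within communities for one configuration and between communities for the other. Applying (P5) to both gives
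$$(n/5)\,|U|\,|p(S_0)-q(S_0)|\le2Cn\sqrt{\log n}.$$
Hence the set $W$ of indices whose tuples or labels differ has size $O(n/\sqrt{\log n})$.

*Step 3: a local implication.* Let $H$ join two indices if they are neighbors in either configuration. We claim that if $i\in W$ has at most $\log^{4/5}n$ $H$-neighbors in $W$, then $x_i=x_i'$ and $i$ is weak in both configurations.

Let $T\ni1$ be the set of views in which the two tuples indexed by $i$ agree. For $t\notin T$, the view-$t$ node of the $\xi$-tuple $i$ belongs to a $\xi'$-tuple $i_t\ne i$. Suppose that $j\notin W$ and that, in $\xi$, the vector $A_{ij}$ meets $T$ and contains $t$. Then $j$ is a common neighbor of $i$ and $i_t$ in $\xi'$. By (P3),
$$c_T(i)\le2D+\log^{4/5}n\le\epsilon\log n.$$
By symmetry, the same bound holds in $\xi'$.

Indices outside $W$ contribute equally to the two values of $\Lambda_T(i)$, so these values differ by $O(\log^{4/5}n)$. Now (P1) forces $x_i=x_i'$. Since $i\in W$, it follows that $T\ne[D]$. By connectivity, some active set crosses $T$, so $i$ is weak in both configurations.

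*Step 4: conclusion.* Let $W'$ be the set of members of $W$ that are not weak in both configurations, and suppose that it is nonempty. By (P4), some $i\in W'$ has at most $4\log^{3/4}n$ $H$-neighbors in $W'$. By (P2), it has at most $2C$ in $W\setminus W'$. Step 3 then contradicts $i\in W'$.

So $W'$ is empty, and every $i\in W$ has at most $2C$ $H$-neighbors in $W$. Step 3 gives $x=x'$. ∎

### B. Tools for the dense regime

Suppose that the alignment is known inside each of $m$ disjoint sets of views. We regard each set as one *layer*, a graph with vector-valued entries. The layers form an unaligned model of the same kind, and we write $p,q$ for their joint laws. A partition of $[m]$ is identified with the corresponding partition of views. Let $K_0$ be the value of $K$ on the partition into single layers.

*Comparing two alignments.* For a tuple $i$ of $\sigma'$, let $\mathcal Q_i$ be the partition of $[m]$ that groups its nodes by the $\sigma$-tuple containing them. Call $i$ *mixed* if $|\mathcal Q_i|\ge2$. The other tuples are common to both alignments. Let $k$ be the number of mixed tuples, and put
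$$s=s(\sigma,\sigma')=\sum_i(|\mathcal Q_i|-1),\qquad\text{so that } k\le s\le mk.$$
Both $k$ and $s$ are symmetric in $\sigma,\sigma'$, since $s+n$ counts the intersections of a $\sigma$-tuple with a $\sigma'$-tuple.

The mixed tuples use the nodes of exactly $k$ tuples of $\sigma$. To specify $\sigma'$, choose these $k$ tuples. Then, for each of their layer-1 nodes, choose a partition and the sources of its other parts. For fixed $\eta>0$, this gives
$$\sum_{\sigma'\ne\sigma}n^{-(1+\eta)s}\le\sum_{k\ge1}\binom nk\Big(\sum_{|\mathcal Q|\ge2}(k/n^{1+\eta})^{|\mathcal Q|-1}\Big)^k\le\sum_{k\ge1}O(n^{-\eta})^k=o(1).\tag{3}$$

A pair $\{i,j\}$ of $\sigma'$-tuples reads one entry from each layer. Grouping these entries by the $\sigma$-pair that reads them gives the *partition of the pair*. This is the common refinement of $\mathcal Q_i$ and $\mathcal Q_j$, unless two layers read the same $\sigma$-pair with its ends exchanged. In that case we call the pair *twisted*. In a twisted pair, $i$ is mixed, and $j$ is determined by $i$ and the two layers. Hence at most $m^2k$ pairs are twisted.

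*Local expansion.* Since $\min p\gg\tau^2$, any two laws $\mu,\mu'$ within $h$-distance $O(\tau)$ of $p$ satisfy $\mu/\mu'\to1$ uniformly. Taylor expansion then gives
$$D_{\rm KL}(\mu\Vert\mu')=(2+o(1))\,h(\mu,\mu')^2=\big(\tfrac12+o(1)\big)\sum_z\frac{(\mu(z)-\mu'(z))^2}{p(z)}.\tag{4}$$

Let $r$ be a product law over the layers with $h(p,r)=O(\tau)$. If $K_0<\infty$, then $r=\bigotimes_tp_t$ qualifies. Write $p=r(1+f^+)$ and $q=r(1+f^-)$, and let $\Vert\cdot\Vert$ be the norm of $L^2(r)$. Take the orthogonal Hoeffding decomposition
$$f^\pm=\sum_{\emptyset\ne S\subseteq[m]}f^\pm_S.$$
Here $f_S^\pm$ depends only on the coordinates in $S$, and averages to zero over each of them.

**Lemma 3.** *All of these functions have $L^2$ norm $O(\tau)$ and supremum norm $o(1)$. For every $B\subseteq[m]$ and every partition $\mathcal Q$ of $B$,*
$$J(B)=\lim\sum_{\emptyset\ne S\subseteq B}\frac{\Vert f_S^+-f_S^-\Vert^2}{8\tau^2},\qquad K(\mathcal Q)=\lim\sum_{\substack{S\subseteq B\\S\text{ crosses }\mathcal Q}}\frac{\Vert f_S^+\Vert^2+\Vert f_S^-\Vert^2}{8\tau^2}.\tag{5}$$

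The next lemma replaces the cycle decomposition that is used for two graphs.

**Lemma 4.** *Let $g_1,\dots,g_N$ be centered functions of independent variables, with $L^2$ norms uniformly $O(\tau)$. Suppose that each function uses at most $m$ variables and each variable is used by at most two functions. Join two functions if they share a variable. For a connected set $\Gamma$ of functions, put $z_\Gamma=\mathbb E\prod_{v\in\Gamma}g_v$. Then*
$$\mathbb E\prod_v(1+g_v)\le\exp\sum_{|\Gamma|\ge2}|z_\Gamma|,\qquad|z_\Gamma|\le O(\tau)^{|\Gamma|}.$$
*For fixed $j$, the sets with $|\Gamma|\ge j$ contribute $O(N\tau^j)$ to the sum.*

Lemmas 3 and 4 are proved in Section VI. The following estimate is used for both theorems.

**Lemma 5.** *If $K_0<\infty$, there are events $\mathcal T_\xi$ such that, uniformly over configurations $\xi,\xi'$,*
$$\mathbb P_\xi(\mathcal T_\xi)\to1,\qquad\mathbb P_\xi(\mathcal T_{\xi'})\le n^{-\sum_iK(\mathcal Q_i)+o(n)}.$$
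*Here $\mathcal Q_i$ are the partitions of the tuples of $\xi'$ relative to $\xi$.*

*Proof.* Let $\mathbb P_0$ make all entries independent, with law $p_t$ in layer $t$. For a pair $e=\{i,j\}$ of $\xi$, let $f_e$ be $f^+$ or $f^-$, according to the sign of $x_ix_j$, evaluated at the entries of $e$. Then
$$L_\xi:=d\mathbb P_\xi/d\mathbb P_0=\prod_e(1+f_e).$$

Let $\mathbf Q=(\mathcal Q_i)$ be any assignment of partitions to the tuples. Let $f_e^{\mathbf Q}$ keep only the components $S$ of $f_e$ that cross $\mathcal Q_i$ or $\mathcal Q_j$, and put $L_\xi^{\mathbf Q}=\prod_e(1+f_e^{\mathbf Q})$.

Under $\mathbb P_\xi$, the variables $\log(1+f_e^{\mathbf Q})$ are independent and uniformly $o(1)$. Their variances are $O(\tau^2)$ and their means are $\frac12\Vert f_e^{\mathbf Q}\Vert^2+o(\tau^2)$. Counting each pair from both ends and using (5),
$$\frac12\sum_e\Vert f_e^{\mathbf Q}\Vert^2\ge\frac{n/2-1}4\sum_i\sum_{S\text{ crosses }\mathcal Q_i}\big(\Vert f_S^+\Vert^2+\Vert f_S^-\Vert^2\big)=\Big(\sum_iK(\mathcal Q_i)+o(n)\Big)\log n.$$
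By Bernstein's inequality, a deviation of $n\log^{3/4}n$ has probability $\exp(-\Omega(n\sqrt{\log n}))$. There are only $e^{O(n)}$ assignments. So for some $\epsilon_n\to0$, the event
$$\mathcal T_\xi=\big\{L_\xi^{\mathbf Q}\ge n^{\sum_iK(\mathcal Q_i)-\epsilon_nn}\text{ for every }\mathbf Q\big\}$$
holds whp under $\mathbb P_\xi$.

Now let $\mathbf Q$ consist of the partitions of $\xi'$ relative to $\xi$, and apply Lemma 4 to $\mathbb E_0[L_\xi L_{\xi'}^{\mathbf Q}]$. If the $\xi'$-pair $e'$ is not twisted, every component of $f_{e'}^{\mathbf Q}$ involves at least two $\xi$-pairs. Hence $\mathbb E_0[f_ef_{e'}^{\mathbf Q}]=0$ for every $\xi$-pair $e$. It follows that
$$\mathbb E_\xi L_{\xi'}^{\mathbf Q}\le\exp O(n\tau^2+n^2\tau^3)=e^{o(n)}.$$
Markov's inequality completes the proof. ∎

### C. The dense regime

Choose an alignable $B\ni1$ with $J(B)>1$, and discard the other views. Initially each view is its own layer.

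*1) Merging strongly dependent layers.* We use the chain rule for $K$. If $\mathcal Q$ is obtained by dividing a family $\mathcal R$ into subfamilies $\mathcal R_1,\dots,\mathcal R_l$ and merging each, then
$$K(\mathcal R)=K(\mathcal Q)+\sum_jK(\mathcal R_j).\tag{6}$$

Suppose that $K_0=\infty$, and restrict attention to a minimal family of layers with infinite $K$. By (6), every partition $\mathcal Q$ of this family with at least two parts has $K(\mathcal Q)=\infty$. This forces $h(p,\bigotimes_{C\in\mathcal Q}p_C)/\tau\to\infty$. Indeed, otherwise this distance and its analogue for $q$ would be $O(\tau)$ along a subsequence, and (4) would make $K(\mathcal Q)$ finite. So there is a vector $z$, depending on $\mathcal Q$, with
$$\Big|\sqrt{p(z)}-\sqrt{\textstyle\prod_{C\in\mathcal Q}p_C(z_C)}\Big|\gg\tau.$$
Each square root changes by only $O(\tau)$ if $p$ is replaced by $q$, or if some factors $p_C$ are replaced by $q_C$.

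Consider two alignments $\sigma\ne\sigma'$ of this family. At least $k(n-1)/2-m^2k$ pairs of $\sigma'$ have a partition with two or more parts. Each shares a $\sigma$-pair with at most $m^2$ others. We can therefore select $N=\Omega(kn)$ of them that have the same partition $\mathcal Q$ and draw on disjoint sets of $\sigma$-pairs.

Count how many selected pairs show the vector $z$. Under either alignment, and for any labels, this count is a sum of independent indicators. Their probabilities are at least $y_1$ under one alignment and at most $y_2$ under the other, where $\sqrt{y_1}-\sqrt{y_2}\gg\tau$. By the Bhattacharyya bound for binomials and monotonicity, a threshold test has both error probabilities at most
$$\exp\big(-N(\sqrt{y_1}-\sqrt{y_2})^2/2\big)\le n^{-2s}$$
for large $n$.

Fix one such test for every two alignments. By (3), the true alignment wins all of its tests whp, and this identifies it. We merge the family into one layer and repeat. After at most $D-1$ rounds, $K_0<\infty$. Since every round succeeds whp, we may analyze the next step with the true layers.

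*2) Joint decoding.* Output a configuration of maximum likelihood among those $\xi'$ for which $\mathcal T_{\xi'}$ holds. The truth $\xi$ is a candidate whp.

Since $B$ is alignable, there is $\eta>0$ with $K(\mathcal Q)\ge(1+4\eta)(|\mathcal Q|-1)$ for all partitions of $[m]$. Choose $\delta>0$ so that $(1-2\delta)(1+4\eta)\ge1+3\eta$ and $(1-2\delta)J(B)>1$.

By Lemma 5 and (3), the probability that some candidate has $k\ge\delta n$ is at most
$$2^n\sum_{\sigma':\,k\ge\delta n}n^{-(1+4\eta)s+o(n)}=o(1).$$

Next let $k<\delta n$, and suppose that $\ell$ common tuples are labeled differently. Negating $x'$ does not change its likelihood, so assume that $\ell\le(n-k)/2$. The probability that $\xi'$ is at least as likely as $\xi$ is at most $\mathbb E_0\sqrt{L_\xi L_{\xi'}}$. This expectation is a product of two factors. The pairs of common tuples give the factor
$$\exp\big(-\ell(n-k-\ell)I(p,q)/2\big).\tag{7}$$

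For each of the $O(kn)$ remaining pairs, write $\sqrt{1+f_e}=c_e(1+g_e)$ with $g_e$ centered. Then
$$c_e=1-\Vert f_e\Vert^2/8+o(\tau^2),\qquad\Vert g_e-f_e/2\Vert=o(\tau).$$
Let $e$ and $e'$ range over the remaining pairs of $\xi$ and $\xi'$. By Lemma 4, the logarithm of the second factor is at most
$$-\frac18\sum_e\Vert f_e\Vert^2-\frac18\sum_{e'}\Vert f_{e'}\Vert^2+\frac14\sum_{e,e'}\big|\mathbb E_0f_ef_{e'}\big|+o(k\log n).\tag{8}$$
If $e$ and $e'$ share exactly the entries in a set $R$ of layers, then
$$|\mathbb E_0f_ef_{e'}|\le\frac12\sum_{\emptyset\ne S\subseteq R}\big(\Vert f_{e,S}\Vert^2+\Vert f_{e',S}\Vert^2\big).$$
After substituting this into (8), each pair contributes $-1/8$ times the squared norms of those components that cross its partition.

Keep only the pairs that consist of a mixed tuple $i$ and a common tuple. Such a pair has partition $\mathcal Q_i$, and there are at least $n/2-k$ common tuples of each label. By (5), each mixed tuple of either configuration contributes at most
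$$-\big(\tfrac12(1-2\delta)K(\mathcal Q_i)-o(1)\big)\log n.$$
Since $s$ is symmetric, the second factor is at most $n^{-(1+3\eta)s+o(k)}$. Summed over the at most $2^k$ labelings of the mixed tuples, it is at most $n^{-(1+\eta)s}$.

Finally, multiply (7) by $\binom n\ell$ and sum over $\ell\ge1$. For $\ell\le\delta n$, the terms are at most $n^{\ell(1-(1-2\delta)J(B)+o(1))}$. The other terms total at most $2^ne^{-\Omega(n\log n)}$. So this sum is $o(1)$, uniformly in $k<\delta n$. Together with (3), it shows that the union bound over all $\xi'$ with $k<\delta n$ and $(k,\ell)\ne(0,0)$ is $o(1)$. This proves Theorem 1. ∎

## V. Proof of Theorem 2

Again take $d=1$. As in [2], we look for ambiguous nodes in a small set $U$. Given the true configuration, let $U$ be a fixed set of $\lceil n/\log^2n\rceil$ tuples from each community.

### A. The sparse regime

Choose $T\ni1$ with $F(T)<1$, and put $m_S=\lfloor\frac12\sqrt{a_Sb_S}\log n\rfloor$. Call $i\in U$ *flat* if its pairs to tuples outside $U$ satisfy two conditions:

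- none has a vector crossing $T$;
- each nonempty $S\subseteq T$ occurs exactly $m_S$ times toward each community.

These events are independent over $i\in U$. By the multinomial formula and Stirling's formula, each has probability
$$n^{-\frac12\sum_{S\cap T\ne\emptyset}(a_S+b_S)+o(1)}\prod_{S\subseteq T\text{ active}}\frac{(a_Sb_S\log^2n/4)^{m_S}}{(m_S!)^2}=n^{-F(T)+o(1)}.$$
So for any fixed $M$, whp there are $M$ flat tuples in each community. Select the first $M$ in each.

The pairs inside $U$ are independent of this selection, so whp no selected tuple has a neighbor in $U$. Next, condition on how often each vector occurs between each member of $U$ and each community outside $U$. The outside neighborhoods are then independent and uniformly placed within the communities. Their sizes are $O(\log n)$ whp. Hence the selected tuples have disjoint neighborhoods whp. Let $\mathcal G$ be the event that the selection exists and has both properties.

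On $\mathcal G$, take two selected tuples with opposite labels and exchange their nodes in the views of $T$. The labels stay in place, so exactly two view-1 nodes change community. Vectors contained in $T^c$ are unaffected. Nonempty vectors contained in $T$ move from one tuple to the other. By flatness, the number of occurrences of each vector within communities is unchanged, and so is the number between communities. The likelihood is therefore unchanged.

Fix an estimator, which we may take to be deterministic. Each outcome $(\xi,Y)\in\mathcal G$ on which it succeeds yields $M^2$ outcomes $(\xi',Y)$ of the same probability. These are all distinct. Indeed, comparing $\xi'$ with the estimator's output identifies the two exchanged view-1 nodes, and hence $\xi$. The success probability is thus at most $M^{-2}+o(1)$, and $M$ is arbitrary. ∎

### B. The dense regime

We use two lemmas, proved in Section VI.

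**Lemma 6.** *Under (R2), there is a partition $\mathcal P$ of $[D]$ into alignable sets such that $K(\mathcal R)\le|\mathcal R|-1$ for every nonempty subfamily $\mathcal R\subseteq\mathcal P$.*

**Lemma 7.** *Assume (R2) and $J(B)<1$. Given only the aligned views in $B$, the posterior probability of the true labeling is at most $\exp(-\frac16\log^3n)$ whp.*

Reveal the alignment inside each block of $\mathcal P$. This gives $m$ layers, and we let layer 1 be the block $B$ containing view 1. Since $B$ is alignable, $J(B)\le\lambda_1<1$. Since there are no ties, Lemma 6 and (6) give an $\eta>0$ such that
$$K_0-K(\mathcal Q)\le(1-\eta)(m-|\mathcal Q|)\tag{9}$$
for every partition $\mathcal Q$ of $[m]$.

The label vectors of the layers are independent and uniform. Given their values $\mathbf x$, the configuration is uniform among those that respect $\mathbf x$. Let $\overline{\mathbb P}_{\mathbf x}$ be the resulting law of $Y$. Let $\mathbb P^*_{\mathbf x}$ give each layer the same law but make the layers independent. We will show that, uniformly over $\mathbf x$ and events $E$,
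$$\overline{\mathbb P}_{\mathbf x}(E)\le o(1)+e^{O(\log^2n)}\,\mathbb P^*_{\mathbf x}(E)^{1/2}.\tag{10}$$

This implies the theorem. Let $E$ be the event that the estimator succeeds and the conclusion of Lemma 7 holds. Under $\mathbb P^*_{\mathbf x}$ averaged over $\mathbf x$, the other layers are independent of layer 1 and its labels. So $E$ has probability at most $2\exp(-\frac16\log^3n)$ under this law. Averaging (10) and applying Jensen's inequality shows that $E$ has probability $o(1)$ in the true model. By Lemma 7, so does success.

It remains to prove (10), which is trivial for $m=1$. Put $L^*_\xi=d\mathbb P_\xi/d\mathbb P^*_{\mathbf x}$. Under $\mathbb P_\xi$, its logarithm has mean $(K_0+o(1))n\log n$ and variance $O(n\log n)$. So for some $\epsilon_n'\to0$, the event
$$\mathcal G_\xi=\mathcal T_\xi\cap\{L^*_\xi\le n^{(K_0+\epsilon_n')n}\}$$
holds whp under $\mathbb P_\xi$. By the Cauchy–Schwarz inequality, it suffices to show that
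$$\mathbb E_{\xi,\xi'}\,\mathbb E^*_{\mathbf x}\big[L_\xi^*L_{\xi'}^*\mathbf 1_{\mathcal G_\xi}\mathbf 1_{\mathcal G_{\xi'}}\big]\le e^{O(\log^2n)},\tag{11}$$
where $\xi,\xi'$ are independent uniform configurations that respect $\mathbf x$.

*1) Distribution of the overlap.* Define the overlap as $\sum_i(m-|\mathcal Q_i|)$, and index the tuples of $\xi'$ by their layer-1 nodes. If the overlap is $u$, there are $u$ triples $(i,t,t')$ such that $t'<t$ and $t'$ is the least element of the part of $\mathcal Q_i$ containing $t$.

Expose the bijections of $\xi'$ one layer at a time. Each triple prescribes one value of the $t$-th bijection in terms of an earlier one. A uniform bijection between sets of size $n/2$ takes $v$ prescribed values with probability at most $(2e/n)^v$. Therefore
$$\mathbb P(\text{overlap}=u)\le\binom{nm^2}u\Big(\frac{2e}n\Big)^u\le\frac{C_1^u}{u!},\qquad C_1=2em^2.\tag{12}$$

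*2) Small overlap.* Apply Lemma 4 to $L_\xi^*L_{\xi'}^*$. The functions are $p/\bigotimes_tp_t-1$ and $q/\bigotimes_tq_t-1$, which have norm $O(\tau)$ by (4). Each has conditional mean zero given any single coordinate. So $z_\Gamma=0$ unless every member of $\Gamma$ shares at least two entries with the other members.

The graph of Lemma 4 is bipartite here, so a connected set of size two or three has a leaf. For $z_\Gamma\ne0$, this leaf must share two entries with a single neighbor. If a $\xi'$-pair shares two entries with one $\xi$-pair, then either it is twisted or both its tuples have $|\mathcal Q_i|<m$. There are at most $u^2+m^2n$ such pairs.

Sets of size two or three thus contribute $O((u^2+n)\tau^2)$, and larger sets contribute $O(n^2\tau^4)$. For a constant $C_2$, we obtain
$$\mathbb E_{\mathbf x}^*[L_\xi^*L_{\xi'}^*]\le\exp\big(C_2u^2\tau^2+C_2\log^2n\big).$$
Fix $\delta\in(0,1)$ with $4C_2\delta\le1$. Since $u/\log u$ increases for $u\ge3$, we have $u\tau^2\le2\delta\log u$ for $3\le u\le\delta n$ and large $n$. By (12), the overlaps $u\le\delta n$ contribute to (11) at most
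$$e^{C_2\log^2n}\Big(O(1)+\sum_{u\ge3}\frac{C_1^uu^{u/2}}{u!}\Big)=e^{O(\log^2n)}.$$

*3) Large overlap.* By the definition of $\mathcal G_{\xi'}$, Lemma 5 and (9), the inner expectation in (11) is at most
$$n^{nK_0+o(n)}\,\mathbb P_\xi(\mathcal T_{\xi'})\le n^{\sum_i(K_0-K(\mathcal Q_i))+o(n)}\le n^{(1-\eta)u+o(n)}.$$
By (12), the overlaps $u>\delta n$ contribute at most
$$\sum_{u>\delta n}\big(eC_1\delta^{-1}n^{-\eta+o(1)}\big)^u=o(1).$$
This proves (11), and with it Theorem 2. ∎

## VI. Proof of Corollaries and Lemmas

### A. Proof of the Corollaries

*1) Corollary 1.* With $y=(1-\zeta)^{|T|}$, formula (1) becomes
$$F(T)=\tfrac12(a+b)(1-y)-\sqrt{ab}\,(1-\zeta)^D(1/y-1).$$
This is concave in $y$, so the minimum is attained at $|T|=1$ or $|T|=D$. ∎

*2) Corollary 2.* We have $\min r=\log^{-D}n\gg\tau^2$ and $\Vert f\Vert_\infty=o(1)$. The products of distinct $\chi_d$ are orthonormal. The expansion of Lemma 3 shows that the limits in (R2) exist and gives their values:
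$$J(B)=\tfrac12\alpha^2|B|+\tfrac12\beta^2\,\mathbf 1\{B=[D]\}.$$
For a partition of $B$ with at least two parts, $K$ equals $\beta^2/4$ if $B=[D]$ and $0$ otherwise.

If $\beta^2>4(D-1)$, then $[D]$ is alignable and $J([D])>1$. Otherwise only singletons are alignable, and $\lambda_d=\alpha^2/2$. A tie requires $\beta^2/4$ to be a positive integer. Theorems 1 and 2 now give the claims. ∎

*3) Corollary 3 under (R1).* Suppose that $\lambda_d\le1$ for every $d$, and choose $T_d\ni d$ with $F(T_d)\le1$. Each nonempty $S$ meets some $T_d$, and contributes at least $\frac12(\sqrt{a_S}-\sqrt{b_S})^2$ to $F(T_d)$. Hence
$$\lim\frac{nI}{\log n}=\sum_{S\neq\emptyset}(\sqrt{a_S}-\sqrt{b_S})^2\le2\sum_dF(T_d)\le2D.$$
Theorem 1 gives part 1.

For part 2, take independent views with $(\sqrt a-\sqrt b)^2$ just below $2$. Then $nI/\log n\to D(\sqrt a-\sqrt b)^2$, while $\lambda_d\le F(\{d\})<1$ for every $d$. ∎

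*4) Corollary 3 under (R2).* Suppose that $\lambda_d\le1$ for every $d$. Use the $m$ blocks of the partition $\mathcal P$ from Lemma 6 as layers. In (5), apply
$$\Vert f_S^+-f_S^-\Vert^2\le2\big(\Vert f_S^+\Vert^2+\Vert f_S^-\Vert^2\big)$$
to every $S$ with at least two layers. This gives
$$J([D])\le\sum_{B\in\mathcal P}J(B)+2K(\mathcal P)\le m+2(m-1)\le3D-2.$$
Thus $\lim nI/\log n\le6D-4$, and Theorem 1 gives part 1.

For part 2, apply Corollary 2 with $\alpha^2$ just below $2$ and $\beta^2$ just below $4(D-1)$. Then $D\alpha^2+\beta^2$ is arbitrarily close to $6D-4$. ∎

### B. Proof of Lemma 3

The laws $p,q,r$ are within $h$-distance $O(\tau)$ of each other. Their ratios therefore tend to one, and (4) gives $\Vert f^\pm\Vert=O(\tau)$. Each Hoeffding component is a signed sum of at most $2^m$ conditional expectations, so it obeys the same norm bounds.

The marginal of $p$ on $C$ is $r_C(1+\sum_{\emptyset\ne S\subseteq C}f_S^+)$. Multiplying over $C\in\mathcal Q$ gives
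$$\frac{p_B-\bigotimes_Cp_C}{r_B}=\sum_{\substack{S\subseteq B\\S\text{ crosses }\mathcal Q}}f_S^++\text{a remainder of norm }o(\tau).$$
The same holds for $q$. Now (5) follows from (4) applied to the marginals on $B$, orthogonality, and $I=(1+o(1))h^2$. ∎

### C. Proof of Lemma 4

Expand the product. The expectation of each term factors over the connected components of its index set, and singleton components have expectation zero. So the total is at most $\prod_{|\Gamma|\ge2}(1+|z_\Gamma|)$.

Finner's inequality [16] states, in the case needed here, that $\mathbb E\prod_v|g_v|\le\prod_v\Vert g_v\Vert_2$ whenever each independent variable is used by at most two of the functions. This bounds $z_\Gamma$.

The graph has maximum degree at most $m$. Walking around a spanning tree shows that it has at most $Nm^{2l}$ connected sets of size $l$. Summing the resulting geometric series over $l\ge j$ proves the last claim. ∎

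### D. Proof of Lemma 6

Put $\Delta(\mathcal Q)=K(\mathcal Q)-|\mathcal Q|+1$. The chain rule (6) also holds for $\Delta$. Choose a partition $\mathcal P$ into alignable sets with as few blocks as possible. Suppose that some subfamily has $\Delta>0$, and let $\mathcal R$ be a minimal one. We show that its union is alignable, which contradicts the choice of $\mathcal P$.

Let $\mathcal Q$ be a partition of this union with at least two parts. We prove $\Delta(\mathcal Q)>0$ by induction on $|\mathcal Q|$. If $\mathcal Q$ splits no member of $\mathcal R$, then (6) and minimality give $\Delta(\mathcal Q)\ge\Delta(\mathcal R)>0$.

Otherwise, some $B\in\mathcal R$ meets exactly the parts $C_1,\dots,C_l$, with $l\ge2$. Merge these parts to obtain $\mathcal Q'$. By (6) and data processing,
$$\Delta(\mathcal Q)\ge\Delta(\mathcal Q')+\Delta(\{C_1\cap B,\dots,C_l\cap B\}).$$
The first term is zero if $\mathcal Q'$ has one part, and is positive by induction otherwise. The second is positive because $B$ is alignable. ∎

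### E. Proof of Lemma 7

Write $p,q$ for $p_B,q_B$, and put $M=\lceil\log^3n\rceil$. Given the true labels $x$, the variables
$$Z_{ij}=x_ix_j\log\big(p(A_{ij})/q(A_{ij})\big)$$
are independent. By (4), their means and second moments are $O(\tau^2)$. For $i\in U$, put $Z_i=\sum_{j\notin U}Z_{ij}$.

As in [1], [4], we change the measure. Draw the vectors $A_{ij}$, $j\notin U$, independently from the law proportional to $\sqrt{pq}$. Then $Z_i$ is symmetric with variance $O(\log n)$, so it lies in $[-\log^{2/3}n,0]$ with probability at least $1/2-o(1)$. The density of the true law with respect to the new one is $\exp(Z_i/2-(n-|U|)I/2)$. Hence
$$\mathbb P(Z_i\le0)\ge n^{-J(B)-o(1)}.$$

These events are independent over $i\in U$, and $J(B)<1$. So whp we can select the first $M$ nodes with $Z_i\le0$ in each community. Let $V$ be the selected set, and define
$$R=\sum_{i\in V}\Big|\sum_{j\in U\setminus V}Z_{ij}\Big|+\sum_{\{i,j\}\subseteq V}|Z_{ij}|.$$
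The pairs inside $U$ are independent of the selection. Therefore
$$\mathbb E[R\mid V]=O\big(M/\sqrt{\log n}+M^2\tau\big)=o(M),$$
and $R\le M/2$ whp.

Arrange $V$ into $M$ couples with opposite labels. Flipping any subset of the couples gives a balanced labeling whose likelihood is at least $e^{-R}$ times that of the truth. The posterior probability of the truth is thus at most $2^{-M}e^{M/2}\le e^{-M/6}$. ∎

## VII. Conclusion

Once the node correspondence is lost, the Rényi divergence alone no longer decides exact recovery in the MVSBM. For fixed $D$ and $nI=O(\log n)$, it is replaced by the cut formula (1) in the sparse regime and, away from ties, by formula (2) in the dense regime. The best guarantee in terms of $I$ alone, for recovery in at least one view, has constant $2D$ in the first regime and $6D-4$ in the second.

Our theorems do not cover laws that mix the two regimes, a growing number of views, or the boundary cases. The estimators use exhaustive search, and we do not determine which thresholds can be reached in polynomial time.
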